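# The exact modulus of continuity for a doubly nonlinear evolution system with anisotropic dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cauchy problem, in a Hilbert space, for the doubly nonlinear system (DRYAD) of Adly, Attouch and Le with an elliptic dry friction $\varphi(v)=\langle Av,v\rangle^{1/2}$. The potential $f$ is convex, and $\nabla f$ has modulus of continuity $d\,\ell(1/d)^2$, where $\ell$ satisfies a slow growth condition. Osgood's criterion requires the divergence of $\int^\infty du/(u\,\ell(u)^2)$. We show that, unless $A$ is a compact perturbation of a multiple of the identity, solutions exist for all such data if and only if
$$\int^\infty \frac{du}{u\,\ell(\ell(u))}=\infty .$$
Thus the product is replaced by a composition, and the borderline is reached when $\ell\circ\ell$ grows like the logarithm. When the friction acts on the velocity alone, this criterion also gives uniqueness, and it is necessary for uniqueness if $A$ has two distinct multiple spectral points. When the friction acts on a combination of velocity and gradient, $A$ is not scalar and the dimension is at least three, the exact criterion for uniqueness is Osgood's. The difference is caused by the stick–slip threshold.

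Mathematics Subject Classifications: 34G25, 34A12, 37N40, 47J35, 90C25.

Key words and phrases: doubly nonlinear evolution; dry friction; dual energy; Osgood condition; nonexistence; nonuniqueness.

## 1 Introduction

The gradient flow of a convex function on a Hilbert space is well posed with no regularity beyond lower semicontinuity [5]. When the velocity enters through a nonlinear friction law, the contraction property behind this fact is lost. The usual remedies are a compactness assumption or a Lipschitz gradient. Adly, Attouch and Le [3] use the second, and they raise the question of less regular convex potentials. In this paper we determine how much regularity is needed.

Let $\mathcal H$ be a real Hilbert space. The system of [3] is
$$\text{(DRYAD)}\qquad \gamma\big(\dot x+\beta\nabla f(x)\big)+\partial\varphi\big(\dot x+\beta\nabla f(x)\big)+\nabla f(x)\ni0,\qquad x(0)=x_0 .$$
Our standing assumptions are the following.
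$$\begin{cases}\gamma>0,\ \beta\ge0,\ \varphi(v)=\langle Av,v\rangle^{1/2},\text{ with }A\text{ bounded, self-adjoint and coercive;}\\ \ell:(0,\infty)\to[1,\infty)\text{ is continuous and nondecreasing, and }\ell(u)^2/u\text{ is nonincreasing;}\\ \ell(u\,\ell(u))\le C_\ell\,\ell(u)\text{ for all }u>0.\end{cases}$$
The friction in [3] is the isotropic one, $A=r^2I$. Set $\omega(d)=d\,\ell(1/d)^2$. We write $\mathcal F_\ell$ for the class of convex differentiable functions $f:\mathcal H\to\mathbb R$, bounded from below, such that on each bounded set
$$\|\nabla f(x)-\nabla f(x')\|\le C\,\omega(\|x-x'\|)$$
for some $C$. We compare two conditions:
$$\text{(O)}\quad\int_1^\infty\frac{du}{u\,\ell(u)^2}=\infty,\qquad\qquad \text{(C)}\quad\int_1^\infty\frac{du}{u\,\ell(\ell(u))}=\infty .$$
The first is Osgood's condition for $\omega$. It implies the second.

We say that *existence holds* if (DRYAD) has a global solution for all $f\in\mathcal F_\ell$ and $x_0\in\mathcal H$. We say that *uniqueness holds* if, for all such data, any two solutions agree on their common interval. The *multiplicity* of a point of the spectrum of $A$ is the dimension of its eigenspace if the point is isolated, and is infinite otherwise. The *threshold* is the boundary of $\mathcal K=\partial\varphi(0)$.

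**Theorem 1.1** *Under the standing assumptions, the following statements are true.*

*(i) Existence holds if and only if either (C) holds or $A-r^2I$ is compact for some $r>0$. When existence fails, there are data with no solution on any interval $[0,T]$, $T>0$.*

*(ii) Let $\beta=0$. Then (C) implies uniqueness. The converse is true if $A$ has two distinct spectral points of multiplicity at least two.*

*(iii) Let $\beta>0$ and $\dim\mathcal H\ge3$. Uniqueness holds if and only if either (O) holds or $A$ is a multiple of the identity. Under (C), two solutions can separate only at a point where $\nabla f$ lies on the threshold.*

Here are some examples, with $\ell$ given for large $u$ and constant for small $u$.

- The functions $(\log u)^N$ and $\exp((\log\log u)^N)$ satisfy (C) for every $N\ge1$. None of them satisfies (O).
- The functions $\exp((\log u)^\theta)$, $0<\theta\le\frac12$, violate (C). Hence existence can fail for a convex $f$ whose gradient is locally Hölder continuous with every exponent below one.

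Condition (C) is also the exact criterion for smooth dissipation laws.

**Corollary 1.1** *Let $\dim\mathcal H=\infty$. Consider the equations $\nabla\Psi(\dot x)+\nabla f(x)=0$, where $f\in\mathcal F_\ell$ and $\Psi\in C^2(\mathcal H)$ has a bounded, uniformly coercive and Lipschitz Hessian. If (C) holds, every such Cauchy problem has a unique global solution. If (C) fails, some have no local solution and some have more than one.*

The composition arises from two successive scales. Two trajectories at distance $d$ feel a stiffness $\ell(1/d)^2$. They therefore respond to oscillations of the friction law down to the time scale $\tau=1/\ell(1/d)$. On that time scale, convexity allows the gradient to oscillate at an average speed of order $\ell(1/\tau)$ and no more. This speed is the exponential rate at which the trajectories can separate.

### 1.1 Some historical background

#### 1.1.1 Doubly nonlinear equations

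The existence theories of Colli and Visintin [6] and of Mielke, Rossi and Savaré [10] rely on compactness, as does the general construction of curves of maximal slope in [4]. Ohta [12] discusses the loss of contraction for non-Hilbertian dissipation and the resulting uniqueness problem. For rate-independent systems, Mielke and Theil [11] obtain uniqueness by measuring distances in a metric that depends on the solution. Their energy is smooth and uniformly convex. We use a moving metric too, but derive it from the dissipation.

#### 1.1.2 Dry friction

Stabilization by dry friction was studied by Adly, Attouch and Cabot [2]. The case $\beta=0$ of (DRYAD) and its dual formulation are due to Adly and Attouch [1]. The parameter $\beta$ is used in [3] to make the equilibria exact critical points. The decrease of the dual energy is shown in [3], for isotropic friction, by a computation with the Hessian of $f^*$. A quantitative form of this decrease is our starting point.

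#### 1.1.3 Moduli of continuity

Condition (O) goes back to Osgood [13]. Peano's theorem fails in infinite dimension [9], and for general vector fields on an infinite-dimensional Hilbert space Osgood's condition is sharp even for existence [14]. Two further ideas are used below. One is to view a uniformly continuous gradient as a Lipschitz gradient with an error, as in [8]. The other comes from the work of Colombini, De Giorgi and Spagnolo [7] on linear hyperbolic equations. There, rough coefficients are regularized at an adapted time scale, and counterexamples are obtained by parametric resonance.

### 1.2 Contents

Section 2 develops the dual estimates, and Section 3 proves the positive results. Section 4 constructs the counterexamples when (C) fails. Section 5 treats the threshold. The appendix contains a gluing lemma. The letters $c,C$ denote positive constants that may change from line to line.

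## 2 The dual formulation and its energy estimates

We first record two properties of $\ell$:
$$\ell\big(Mu\,\ell(u)^N\big)\le C_{M,N}\,\ell(u)\quad(M,N\ge1),\qquad \ell(u)=O(u^\theta)\ \text{ as }u\to\infty\quad(\theta>0).\tag{2.1}$$
The first follows by iterating the standing assumption and using $\ell(Mu)\le\sqrt M\,\ell(u)$. For the second, we may assume $\ell$ unbounded. Then $\ell(Mu)\le C_\ell\,\ell(u)$ for large $u$, so $\ell(u)=O(u^{\log C_\ell/\log M})$ for every $M>1$.

### 2.1 The mobility operator

We have $\mathcal K=\{g:\langle A^{-1}g,g\rangle\le1\}$. The even function $\Psi=\frac\gamma2\|\cdot\|^2+\varphi$ has conjugate $\frac1{2\gamma}\operatorname{dist}(\cdot,\mathcal K)^2$. Thus (DRYAD) is equivalent to
$$\dot x=-\nabla G(\nabla f(x)),\qquad G(g)=\frac\beta2\|g\|^2+\frac1{2\gamma}\operatorname{dist}(g,\mathcal K)^2.\tag{2.2}$$
The function $G$ is convex and coercive, with Lipschitz gradient. In particular, absolutely continuous solutions are $C^1$.

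Put $v=\nabla\Psi^*(g)$ and $\rho(g)=\varphi(v)$. The function $\rho$ is Lipschitz and vanishes exactly on $\mathcal K$. Outside $\mathcal K$ we have $\gamma v+Av/\rho=g$. Consequently, for every $g$,
$$\nabla G(g)=B_{\rho(g)}\,g,\qquad B_\rho=\beta I+\rho(\gamma\rho I+A)^{-1},\qquad 2G(g)=\beta\|g\|^2+\gamma\|v\|^2.\tag{2.3}$$
For $g\notin\mathcal K$, the number $\rho(g)$ is the unique positive root of
$$\langle A(\gamma\rho I+A)^{-2}g,g\rangle=1.\tag{2.4}$$

Call $g$ *regular* if $g\notin\mathcal K$, or if $\beta>0$ and $g\in\operatorname{int}\mathcal K$. Near a regular point, $G$ is smooth and $D^2G$ is Lipschitz and uniformly coercive. Outside $\mathcal K$, this follows from the inverse function theorem applied to $v\mapsto\gamma v+Av/\varphi(v)$.

### 2.2 Oscillation of the gradient

Write $D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$.

**Lemma 2.1** *Let $f\in\mathcal F_\ell$ and let $S$ be bounded. There is $C$ such that, for $x,x'\in S$ and $0<d\le1$,*
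$$\|\nabla f(x')-\nabla f(x)\|^2\le C\big(\ell(1/d)^2D_f(x',x)+d^2\big).$$

**Proof.** Let $h=\nabla f(x')-\nabla f(x)\ne0$. Let $C_f$ be a modulus constant for $\nabla f$ on the $1$-neighborhood of $S$, with $C_f\ge\operatorname{diam}\nabla f(S)$. Put $u=\ell(1/d)^2/d$ and $k=C_f\ell(u)^2$. Since $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing, $C_f\omega(t)\le k(t+1/u)$. Hence, for $0\le t\le1$,
$$0\le D_f(x'-th/\|h\|,x)\le D_f(x',x)-t\|h\|+k(t^2/2+t/u).$$
The choice $t=(\|h\|/k-1/u)_+$ gives $\|h\|\le\sqrt{2kD_f(x',x)}+k/u$. By (2.1), $k\le C\ell(1/d)^2$, and so $k/u\le Cd$. ∎

**Lemma 2.2** *Let $f$ be convex and $C^1$, and let $x$ solve (2.2). Put $g=\nabla f(x)$ and $e=G(g)$. Then $e$ is nonincreasing, and*
$$D_f(x(t'),x(t))\le(t'-t)\big(e(t)-e(t')\big)\qquad(t<t').$$
*In particular, $g$ and $\dot x$ are bounded in terms of $e(0)$.*

**Proof.** By the convexity of $f$ and $G$,
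$$0\le D_f(x(t'),x(t))=\int_t^{t'}\langle g(t)-g(\sigma),\nabla G(g(\sigma))\rangle\,d\sigma\le\int_t^{t'}(e(t)-e(\sigma))\,d\sigma .$$
Suppose $e(t_1)<e(t')$ with $t_1<t'$. Let $t$ be the last point of $[t_1,t']$ where $e=e(t_1)$. Then the last integral is negative, which is impossible. So $e$ is nonincreasing, and the inequality follows. ∎

## 3 Wellposedness of (DRYAD)

### 3.1 A stability estimate

**Proposition 3.1** *Assume (C). Let $f\in\mathcal F_\ell$, let $x$ solve (2.2) on $[0,T]$, and put $g=\nabla f(x)$. Let $B(t)$ be self-adjoint operators with*
$$M^{-1}I\le B(t)\le MI,\qquad\|B(t)-B(t')\|\le M\|g(t)-g(t')\|.$$
*Let $\bar x$ be a $C^1$ curve, and suppose that $\Delta=\bar x-x$ and $h=\nabla f(\bar x)-g$ satisfy*
$$\|\Delta(0)\|\le\varepsilon,\qquad\|\dot\Delta+B(t)h\|\le M\|h\|^2+\varepsilon .$$
*Then $\sup_{[0,T]}\|\Delta\|\le\theta(\varepsilon)$, where $\theta(\varepsilon)\to0$ as $\varepsilon\to0$. The function $\theta$ depends only on $\ell,G,M,T$, a bound for $e(0)$, and the constant of Lemma 2.1 on a set containing both curves.*

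**Proof.** Put $|v|_t^2=\langle B(t)^{-1}v,v\rangle$, $t_0=0$ and $d_0=\sqrt M\,\varepsilon>0$. Suppose that $t_i<T$ and $d_i\ge d_0$ have been constructed, with $|\Delta(t_i)|_{t_i}\le d_i\le d_*$. Here $d_*$ is a small constant. Set
$$k=\ell(1/d_i),\qquad\lambda=\ell(k),\qquad\tau=\frac1{k\lambda},\qquad t_{i+1}=\min(t_i+\tau,T),$$
$$\sigma_i=\tau+e(t_i)-e(t_{i+1}),\qquad o_i=\sup_{[t_i,t_{i+1}]}\|g-g(t_i)\|.$$
By (2.1), $\ell(1/\tau)\le C\lambda$. Lemma 2.2 and Lemma 2.1 with $d=\tau$ give $o_i^2\le C\lambda^2\tau\sigma_i$. Therefore
$$o_i\le C\lambda\sigma_i,\qquad k^2o_i^2\,\tau\le C\sigma_i.\tag{3.1}$$

On $[t_i,t_{i+1}]$, the function $E=|\Delta|_{t_i}^2$ satisfies
$$\tfrac12\dot E\le-\langle h,\Delta\rangle+C\|\Delta\|\big(o_i\|h\|+\|h\|^2+\varepsilon\big).$$
Lemma 2.1 with $d=d_i$ gives
$$\langle h,\Delta\rangle\ge D_f(\bar x,x)\ge c\,k^{-2}\|h\|^2-d_i^2 .$$
By (2.1), $k^2\sqrt{d_i}$ is small if $d_*$ is small. So the term $C\|\Delta\|\|h\|^2$ can be absorbed as long as $\|\Delta\|\le\sqrt{d_i}$. Young's inequality then yields
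$$\dot E\le C(1+k^2o_i^2)E+Cd_i^2 .$$
By (3.1) and Gronwall's lemma, $E\le d_i^2\exp(C\sigma_i)$. Since $\sigma_i\le1+e(0)$, we get $\|\Delta\|\le Cd_i<\sqrt{d_i}$. The estimate therefore holds on the whole interval.

Passing to the metric at time $t_{i+1}$ costs a factor $1+Co_i$. Thus
$$|\Delta(t_{i+1})|_{t_{i+1}}\le d_{i+1}:=d_i\exp\big(C(\sigma_i+o_i)\big).$$
The ratio $d_{i+1}/d_i$ is bounded, so $\ell(\ell(1/r))\ge c\lambda$ for $r\in[d_i,d_{i+1}]$. By (3.1),
$$\int_{d_i}^{d_{i+1}}\frac{dr}{r\,\ell(\ell(1/r))}\le C\sigma_i .$$
Summing, the integral from $d_0$ to $d_{i+1}$ is at most $C(T+1+e(0))$. By (C), $d_{i+1}$ is bounded by a quantity that is independent of $i$ and tends to $0$ with $\varepsilon$. In particular $d_{i+1}\le d_*$ for small $\varepsilon$, and the construction continues. The steps $\tau$ are nondecreasing, so it reaches $T$. ∎

### 3.2 Existence and uniqueness

**Theorem 3.1** *Let $f\in\mathcal F_\ell$.*

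*(a) If (C) holds, or if $A-r^2I$ is compact for some $r>0$, there is a global solution from every $x_0$.*

*(b) If (C) holds, two solutions that agree at a time when $\nabla f(x)$ is regular agree for a while afterwards. If moreover $\beta=0$, uniqueness holds.*

*(c) Uniqueness holds under (O). It also holds if $\beta>0$ and $A$ is scalar.*

**Proof.** (a) It suffices to find a local solution. Indeed, the speed is bounded by Lemma 2.2, so a solution on a bounded interval has a limit at its endpoint and can be continued.

Let $f_\delta$, $0<\delta\le1$, be the Moreau envelopes of $f$. Since $\nabla f_\delta=\nabla f\circ\operatorname{prox}_{\delta f}$, they belong to $\mathcal F_\ell$ with uniform constants, and $\nabla f_\delta\to\nabla f$ uniformly on bounded sets. Let $x_\delta$ solve (2.2) for $f_\delta$, and put $g_\delta=\nabla f_\delta(x_\delta)$. By Lemma 2.2, the $x_\delta$ are equi-Lipschitz. Hence the $g_\delta$ are bounded and equicontinuous on $[0,T]$. Along a sequence $\delta\to0$, the *scalar* functions $\rho_\delta=\rho(g_\delta)$ converge uniformly. We show that a subsequence of $x_\delta$ is uniformly Cauchy. Its limit then solves (2.2).

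Assume (C). If $\beta=0$ and $\nabla f(x_0)\in\mathcal K$, the constant curve is a solution. Otherwise the operators $B_{\rho_\delta(t)}$ are uniformly coercive for small $T$ and $\delta$. By (2.3),
$$\dot x_{\delta'}-\dot x_\delta=-B_{\rho_\delta}\big(\nabla f_\delta(x_{\delta'})-g_\delta\big)+o(1)$$
uniformly as $\delta,\delta'\to0$ along the sequence. Apply Proposition 3.1 to $f_\delta$, with $B=B_{\rho_\delta}$.

Assume instead that $S=A-r^2I$ is compact. The resolvent identity gives $\dot x_\delta=-b(\rho_\delta)g_\delta+Sk_\delta$, where $b(\rho)=\beta+\rho/(\gamma\rho+r^2)$ and $k_\delta$ is bounded. By the Arzelà–Ascoli theorem, we may assume that $Sx_\delta$ converges uniformly. The monotonicity of $\nabla f$ then gives
$$\tfrac12\tfrac d{dt}\|x_\delta-x_{\delta'}\|^2\le\langle k_\delta-k_{\delta'},S(x_\delta-x_{\delta'})\rangle+o(1)=o(1).$$

(b) Near a regular point, apply Proposition 3.1 on a short interval, with $B(t)=D^2G(g(t))$ and arbitrarily small $\varepsilon$. If $\beta=0$ and $g(t)\in\mathcal K$, then $e$ vanishes from time $t$ on, so the solution is stationary.

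(c) The first assertion is Osgood's argument, since $\|\dot\Delta\|\le C\omega(\|\Delta\|)$. For the second, (2.2) reads $\dot x=-b(x)\nabla f(x)$ with a continuous scalar $b\ge\beta$. The time change $\sigma=\int b(x)\,dt$ turns $x$ into the unique gradient trajectory $w$ from $x_0$. The time change is itself determined by $t=\int_0^\sigma d\sigma'/b(w(\sigma'))$. ∎

## 4 Illposedness when (C) fails

In this section (C) fails, $\beta\ge0$ is arbitrary, and $a_1\ne a_2$ are spectral points of $A$. We treat two cases together.

- **Case U.** Both points have multiplicity at least two.
- **Case E.** Both points have infinite multiplicity.

The state will consist of a clock $s$, a variable $z$, and two-dimensional *modes* $y_j$. The variable $z$ makes the mobility oscillate. The modes are rotated in resonance with this oscillation, which makes them grow.

### 4.1 The scales

The function $\ell$ is unbounded. Fix $D\ge2$ such that $\ell(u\,\ell(u)^4)<D\,\ell(u)$ for all $u$. For $n\ge n_1$, with $n_1$ large, choose $\tau_n$ and $u_n$ so that
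$$\lambda_n:=D^n=\ell(1/\tau_n),\qquad \ell(u_n)=1/\tau_n .$$
By the choice of $D$ and by (2.1), for every $N$,
$$\tau_{n+1}\le\tau_n\lambda_n^{-4},\qquad\lambda_n^N\tau_n\to0,\qquad\tau_n^Nu_n\to\infty.\tag{4.1}$$
Put
$$d_n=(u_{n_1}\cdots u_n)^{-2},\qquad\varepsilon_n=d_n/\tau_n^2,\qquad R_n=d_n/\lambda_n,\qquad\alpha_n=R_{n+1}/\lambda_n .$$
Since $u_n>u$ implies $\lambda_n\ge\ell(\ell(u))$,
$$\sum_n\frac{\log u_n}{\lambda_n}=\int_1^\infty\sum_{u_n>u}\frac1{\lambda_n}\,\frac{du}u\le2\int_1^\infty\frac{du}{u\,\ell(\ell(u))}<\infty .$$
As $\lambda_n$ is geometric, it follows that $\sum\lambda_n^{-1}\log(1/\alpha_n)<\infty$. We can therefore choose $T_n>0$ with
$$\sum T_n<\infty,\qquad\frac{\lambda_nT_n}{\log(1/\alpha_n)}\to\infty.\tag{4.2}$$
Set $s_n=\sum_{i\ge n}T_i$. *Slab $n$* is the region $s_{n+1}\le s\le s_n$. We keep only the indices $n\ge n_0$, with $n_0$ large. In particular $T_n\ge1/\lambda_n$.

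### 4.2 The coordinates

In Case U there is one mode, $j=1$. In Case E the modes are indexed by $j\ge n_0$.

For $j=0$ and for each mode $j$, choose unit vectors $e_{j,1},e_{j,2}$, all lying in mutually orthogonal $A$-invariant subspaces. We can require the spectral measure of $e_{j,i}$ to be supported as close to $a_i$ as we wish. If $a_i$ is isolated, use eigenvectors. Otherwise use the spectral subspaces of disjoint intervals accumulating at $a_i$. In Case E we place this support within $\tau_j$ of $a_i$, for each mode $j$.

Let $X$ be the closed span of these vectors. The compression of $B_\rho$ to $X$ is diagonal, with entries $b_{j,i}(\rho)=\langle B_\rho e_{j,i},e_{j,i}\rangle$. In Case U put $b_i=b_{1,i}$. In Case E put $b_i(\rho)=\beta+\rho/(\gamma\rho+a_i)$, so that $b_{j,i}=b_i+O(\tau_j)$.

Choose $\bar\rho>0$ such that

- the ratio of $\beta+\rho/(\gamma\rho+a_1)$ to $\beta+\rho/(\gamma\rho+a_2)$ has nonzero derivative at $\bar\rho$;
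- the two numbers $m_i=(\beta(\gamma\bar\rho+a_i)^2+\gamma\bar\rho^2)/a_i$ are distinct.

Only finitely many values are excluded. Indeed, the ratio is a nonconstant rational function, and $m_1-m_2$ is a polynomial of degree two in $\bar\rho$. With sufficiently localized vectors, we have $(b_1/b_2)'(\bar\rho)\ne0$ in both cases.

Let $G_0$ be the restriction of $G$ to the plane spanned by $e_{0,1},e_{0,2}$. By (2.3) and (2.4), the level set $\{\rho=\bar\rho\}$ in this plane is an ellipse $k_1\eta_1^2+k_2\eta_2^2=1$. On it, $2G_0=k_1'\eta_1^2+k_2'\eta_2^2$, with $k_i'/k_i$ as close to $m_i$ as we wish. Fix a point $\bar\eta$ of the ellipse off the axes. There $G_0$ has nonzero tangential derivative, while $\rho$ has positive radial derivative. So the gradients of $G_0$ and $\rho$ in the plane are independent at $\bar\eta$.

Put $v=\nabla G_0$ and $\mu(\eta)=(b_1/b_2)(\rho(\eta))$. We now use new orthonormal coordinates $(s,z)$ in the plane, chosen so that
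$$v(\bar\eta)=(-c_0,0),\qquad c_0>0,\qquad c_1:=\partial_2v_2(\bar\eta)>0,\qquad c_2:=\partial_2\mu(\bar\eta)>0 .$$
Here $c_1>0$ because $\bar\eta$ is regular, and the sign of $c_2$ fixes the orientation of the $z$-axis. Points of $X$ are written $(s,z,y)$ with $y=(y_j)$ and $y_j\in\mathbb R^2$.

### 4.3 The potential

The implicit function theorem gives a smooth curve $\eta^0(s)=(\bar\eta_1+s,\pi(s))$ with $\eta^0(0)=\bar\eta$ and $v_2(\eta^0(s))=0$. The function
$$F_0(s,z)=\bar\eta_1s+\tfrac12s^2+\pi(s)z+\tfrac12\big(1+\pi'(0)^2\big)z^2$$
is strongly convex on a small square around the origin, and $\nabla F_0=\eta^0(s)+O(|z|)$. We work on the product $U$ of this square with $\{\|y\|<1\}$.

Fix the following smooth functions.

- Cutoffs $\chi,\hat\chi$ with values in $[0,1]$ and compact support in $(0,1)$, such that $\hat\chi\not\equiv0$, $\chi=1$ on $\operatorname{supp}\hat\chi$, and $\chi'^2\le C\chi$.
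- A convex $H$ with $H(t)=t^2/2$ for $|t|\le4$, and with $H'$ and $H''$ bounded.
- A convex $\Theta$ with $\Theta=0$ on $(-\infty,1]$ and $\Theta'=1$ on $[2,\infty)$.

In Case E, the modes $j\ge n$ are *active* in slab $n$. In Case U the single mode is always active. Let $Q_n$ be the projection onto the active modes.

Within slab $n$ we drop the index $n$ from the scales, and evaluate $\chi,\hat\chi$ at $(s-s_{n+1})/T_n$. Put
$$Z=\lambda z/\tau,\qquad p(s)=\hat\chi\,\sin^2(s/2\tau),\qquad w_j=y_{j,2}-p(s)\,y_{j,1},\qquad w=(w_j)_{j\text{ active}},$$
and define
$$W_n=\kappa\,\chi\,\tau^2H\big(Z-\sin(s/\tau)\big),$$
$$\Phi_n=\chi\Big[\varepsilon\sqrt{d^2+\|w\|^2+\tau^2\|Q_ny\|^2}+\lambda^2R^2\,\Theta\Big(\frac{\|Q_ny\|}R\Big)+\frac\varepsilon2\|Q_ny\|^2\Big].$$
The first term of $\Phi_n$ holds the modes near a rotating line. The second limits their total size, and the third ensures convexity. Finally, set
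$$F=F_0+\sum_{n\ge n_0}(W_n+\Phi_n).$$
The initial point is $x_0=(0,0,y^0)$. In Case U we take $y^0=0$. In Case E we take $y_j^0=(\alpha_j,0)$.

**Lemma 4.1** *For small $\kappa>0$ and large $n_0$, there is a coercive $f\in\mathcal F_\ell$ that equals $F\circ\operatorname{proj}_X$ near $x_0$.*

**Proof.** We check the hypotheses of Lemma A.1. Since $1/T\le\lambda$ and $\tau^2|H|\le C\lambda\tau$ on $U$, we have $|W_n|+\|\nabla W_n\|\le C\lambda^2\tau=C\omega(\tau)$. Moreover
$$D^2W_n=\kappa\chi H''\cdot\big(\lambda\,dz-\cos(s/\tau)\,ds\big)^2+\kappa\chi H'\sin(s/\tau)\,ds^2+O(\lambda^3\tau).$$
Hence $W_n$ has scale $\tau_n$ in the sense of the appendix, and $D^2W_n\ge-(C\kappa+o(1))(ds^2+dz^2)$.

The bracket in $\Phi_n$ and its $y$-gradient are $O(\varepsilon)$, and its $s$-derivative is $O(\varepsilon/\tau)$. The square root is $\|\Xi\|$, where $\Xi=(d,w,\tau Q_ny)$. Its Hessian is the sum of $\langle\Xi/\|\Xi\|,D^2\Xi\rangle$ and of a nonnegative form of norm at most
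$$\frac{\|D\Xi\|^2}{\|\Xi\|}\le C\,\frac{1+\|Q_ny\|^2/\tau^2}{d+\tau\|Q_ny\|}\le\frac Cd .$$
For an increment $\sigma$ of $s$ and an increment $\upsilon$ of $Q_ny$, the second derivative of $\Xi$ is $O(\sigma^2/\tau^2+|\sigma|\|\upsilon\|/\tau)$. Using $\chi'^2\le C\chi$ and $T\ge\tau$, we obtain
$$D^2\Phi_n\ge\varepsilon\Big(\chi\|\upsilon\|^2-C\sqrt\chi\,\frac{|\sigma|\|\upsilon\|}\tau-C\frac{\sigma^2}{\tau^2}\Big)\ge-C\frac\varepsilon{\tau^2}\sigma^2 .$$
Since $\varepsilon/\tau^2\to0$, the function $F_0+W_n+\Phi_n$ is convex. Finally,
$$|\Phi_n|+\|\nabla\Phi_n\|\le Cd/\tau^3\le C\omega(1/u_n),\qquad\|D^2\Phi_n\|\le C\tau^{-2}=C\ell(u_n)^2 .$$
So $\Phi_n$ has scale $1/u_n$. ∎

Near $x_0$, solutions of (2.2) project onto solutions of
$$\dot x=-\operatorname{proj}_X\nabla G(\nabla F(x))\quad\text{in }X.\tag{4.3}$$
Conversely, solutions of (4.3) lift to solutions of (2.2) by integrating the orthogonal component.

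Write $\nabla F=(\eta,\xi)$, where $\eta$ is the planar component. Since $\nabla F(x_0)=(\bar\eta,0)$, we have $c_0/2\le\dot s\le2c_0$ in a neighborhood of $x_0$. All solutions below are considered in this neighborhood. They cross the slabs in decreasing order of $n$, spending a time comparable to $T_n$ in slab $n$.

### 4.4 Crossing one slab

Along a solution in slab $n$, define
$$\tilde\eta=\eta^0(s)+\big(0,\ \kappa\chi\lambda\tau(Z-\sin(s/\tau))\big),\qquad\tilde\mu=\mu(\tilde\eta),\qquad\zeta_j=\big(y_{j,1}^2+\tilde\mu\,y_{j,2}^2\big)^{1/2}.$$
These quantities are continuous across the boundaries of the slabs. For a constant $C_1$, let
$$\mathcal C_n=\{(a,b)\in\mathbb R^2:\ a>0,\ |b|\le C_1\tau_na\}.$$

**Lemma 4.2** *There are constants $C_1,C,c$ with the following property for all large $n$. Suppose that a solution crosses slab $n$, entering with $|Z|\le2$ and $\|Q_ny\|\le R_n$. Then:*

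*(a) An active mode that enters in $\mathcal C_n$ leaves in $\mathcal C_n$.*

*(b) Any two such modes satisfy $\big|\frac d{dt}\log(\zeta_j/\zeta_{j'})\big|\le C$ during the crossing.*

*(c) If all active modes enter in $\mathcal C_n$, and $\|Q_ny\|\ge\alpha_n$ at the entrance, then $\|Q_ny\|\ge cR_n$ at the exit.*

**Proof.** All estimates are uniform in the solution and in the active mode, and $o(1)$ refers to $n\to\infty$.

*Step 1: the mobility oscillates.* By (4.1), $\|\nabla\Phi_n\|\le\tau^2$. While $|Z|\le3$, differentiation of $F$ gives $\eta=\tilde\eta+O(\chi\tau+\tau/\lambda)$. Also $\dot z=-v_2(\eta)+O(\|\xi\|)$ and $v_2(\eta^0(s))=0$. Hence
$$\dot Z=-\kappa\chi\lambda^2\big(Z-\sin(s/\tau)\big)(c_1+o(1))+O(\chi\lambda+1).$$
For $2\le|Z|\le3$ this gives $\frac d{dt}|Z|\le C$. Since $T_n\to0$, we have $|Z|<3$ throughout the crossing. In particular $\lambda\tau\dot Z=O(1)$, and
$$\dot{\tilde\mu}=-\kappa\chi\lambda\,\dot s\cos(s/\tau)\,(c_2+o(1))+O(1).\tag{4.4}$$

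*Step 2: the modes remain small.* Put $\tilde b_i=b_i(\rho(\tilde\eta))$. For an active mode,
$$\dot y_{j,i}=-b_{j,i}\,\xi_{j,i},\qquad b_{j,i}=\tilde b_i+O(\tau),\qquad\xi_j=k\,w_j\,(-p,1)+(\nu+\nu_0)\,y_j.\tag{4.5}$$
The coefficients $k,\nu,\nu_0$ are nonnegative and common to all active modes:
$$k=\frac{\chi\varepsilon}{\|\Xi\|}\le\frac\chi{\tau^2},\qquad\nu=\chi\lambda^2R\,\frac{\Theta'(\|Q_ny\|/R)}{\|Q_ny\|}\le\chi\lambda^2,\qquad\nu_0=k\tau^2+\chi\varepsilon\le2\chi .$$
Note that $\nu=0$ when $\|Q_ny\|\le R$. Since $\tilde\mu\tilde b_2=\tilde b_1$, we obtain
$$\tfrac12\tfrac d{dt}\zeta_j^2=\tfrac12\dot{\tilde\mu}\,y_{j,2}^2-\tilde b_1\big(kw_j^2+\nu|y_j|^2\big)+O\big(\tau k|w_j||y_j|+|y_j|^2\big).\tag{4.6}$$

Let $N^2$ be the sum of the $\zeta_j^2$ over the active modes. Then $C_0^{-1}\|Q_ny\|\le N\le C_0\|Q_ny\|$ for a constant $C_0$. By (4.4), (4.6), Young's inequality and $k\tau^2\le1$,
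$$\tfrac d{dt}N^2\le(C\chi\lambda+C-c\nu)N^2 .$$
If $2C_0R\le N\le3C_0R$, then $\nu\ge c\chi\lambda^2$, and the right side is at most $CN^2$. At the entrance $N\le C_0R$, so $N<3C_0R$ throughout. Hence $\|Q_ny\|=o(d)$, and $k\ge\chi/(2\tau^2)$.

*Step 3: the modes follow the line.* By (4.5), each mode solves a linear equation, so a nonzero mode never vanishes. For a mode entering in $\mathcal C_n$, put $q=y_{j,2}/y_{j,1}$. Then
$$\dot q=-k\,(b_{j,2}+b_{j,1}pq)(q-p)+(b_{j,1}-b_{j,2})(\nu+\nu_0)\,q .$$
Also $\dot p=O(\chi/\tau)$, because $\chi=1$ on the support of $p$. While $|q-p|$ is small, it follows that
$$\tfrac d{dt}|q-p|\le\chi\big(-c\,\tau^{-2}|q-p|+C\tau^{-1}\big).$$
For $C_1$ large enough, the inequality $|q-p|\le C_1\tau$ is therefore preserved. Since $p=0$ at both ends of the slab, this proves (a).

Inserting $q=p+O(\tau)$ in (4.6), we find
$$\frac d{dt}\log\zeta_j=\Gamma-\tilde b_1\nu\,\frac{1+p^2}{1+\tilde\mu p^2}+O(1),\qquad\Gamma=\frac{p^2\,\dot{\tilde\mu}}{2(1+\tilde\mu p^2)}.\tag{4.7}$$
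Only the $O(1)$ term depends on $j$. This proves (b).

*Step 4: resonance.* By (4.4),
$$\Gamma=\tfrac12\kappa c_2\lambda\,\hat\chi^2\big(P(\hat\chi,s/\tau)+o(1)\big)\dot s+O(1),\qquad P(a,\theta)=\frac{-\cos\theta\,\sin^4(\theta/2)}{1+\mu(\bar\eta)\,a^2\sin^4(\theta/2)} .$$
The function $P$ is the product of $-\cos\theta$ with a strictly increasing function of $-\cos\theta$. Its mean in $\theta$ is therefore positive, uniformly for $a\in[0,1]$. Freezing $\hat\chi$ on each period and discarding incomplete periods costs $O(\lambda\tau)$ in total. Thus, for any times $t<t'$ during the crossing,
$$\int_t^{t'}\Gamma\ge c\lambda\int_{s(t)}^{s(t')}\hat\chi^2\,ds-C.\tag{4.8}$$

Assume the hypotheses of (c). If $\|Q_ny\|\le R$ throughout, then $\nu=0$. By (4.7) and (4.8), the norm at the exit is then at least $c\,\alpha_n\exp(c\lambda_nT_n)$. This tends to infinity by (4.2), a contradiction. So there is a last time in the crossing at which $\|Q_ny\|\ge R$. After that time $\nu=0$, and (4.7) and (4.8) show that each $\zeta_j$ loses at most a constant factor. ∎

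### 4.5 Nonexistence and nonuniqueness

**Theorem 4.1** *Suppose that (C) fails, and let $f$ and $x_0$ be as above, so that $\nabla f(x_0)\notin\mathcal K$. In Case E, (DRYAD) has no local solution from $x_0$. In Case U, it has two local solutions from $x_0$ that differ at arbitrarily small times.*

**Proof.** We first check the entrance conditions of Lemma 4.2. Consider a solution starting from $x_0$, or, in Case U, from
$$x_m=(s_{m+1},0,(\alpha_m,0)),\qquad m\ge n.$$
In slab $i$, with no assumption on the solution, we have
$$|\dot z|\le C(|z|+\omega(\tau_i)),\qquad\|\dot y\|\le C\varepsilon_i .$$
At the entrance of slab $n$, Gronwall's lemma and (4.1) give $|z|\le C\omega(\tau_{n+1})=o(\tau_n/\lambda_n)$. For $i>n$ we have $\varepsilon_i\le d_n/u_{n+1}=o(R_n)$. The initial value of $\|Q_ny\|$ is also $o(R_n)$. So Lemma 4.2 applies for all $n\ge n_*$, with $n_*$ independent of $m$.

*Case E.* Suppose that a solution exists. Increasing $n_*$, we may assume that it leaves slab $n_*$ at some time $t_*$.

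Mode $j$ feels no force before slab $j$, so it enters that slab with the value $(\alpha_j,0)\in\mathcal C_j$. Since $\mathcal C_{n+1}\subset\mathcal C_n$, part (a) shows that it enters slab $n$ in $\mathcal C_n$ whenever $n_*\le n\le j$. Thus (c) applies in every slab $n\ge n_*$.

At the entrance of slab $j\ge n_*$, we therefore have $\|Q_{j+1}y\|\ge cR_{j+1}$ and $\zeta_j=R_{j+1}/\lambda_j$. Hence
$$\zeta_j^2\le C\lambda_j^{-2}\sum_{i>j}\zeta_i^2 .$$
By (b), this inequality still holds at time $t_*$, with a larger constant independent of $j$. Put $S_m=\sum_{j\ge m}\zeta_j(t_*)^2$, which is positive and finite. Summing over $j\ge m$ gives
$$S_m\le C\,S_m\sum_{j\ge m}\lambda_j^{-2}.$$
This is false for large $m$.

*Case U.* Now (4.3) is an equation with continuous right side in $\mathbb R^4$. The field is tangent to the plane $y=0$, so Peano's theorem gives a solution from $x_0$ with $y\equiv0$.

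It also gives solutions from the points $x_m\to x_0$ on a common time interval. Increasing $n_*$, we may assume that they all cross slab $n_*$, and that $cR_{n+1}\ge\alpha_n$ for $n\ge n_*$. By (a) and (c), they satisfy $|y|\ge cR_n$ at $s=s_n$ whenever $n_*\le n\le m$. An Arzelà–Ascoli limit is a solution from $x_0$ with $|y|\ge cR_n$ at $s=s_n$ for all $n\ge n_*$. ∎

If $A-r^2I$ is compact for no $r>0$, the essential spectrum of $A$ contains two points, and we are in Case E. So Theorems 3.1 and 4.1 prove parts (i) and (ii) of Theorem 1.1.

**Proof of Corollary 1.1.** The equation has the form (2.2) with $G(g)=\Psi^*(-g)-\min\Psi^*$. The Hessian of this $G$ is bounded, uniformly coercive and Lipschitz. Lemma 2.2 and Proposition 3.1 apply without change. Under (C), argue as in Theorem 3.1, taking $B=D^2G(g_\delta)$ for existence and $B=D^2G(g)$ for uniqueness.

If (C) fails, choose $A$ with two eigenvalues of infinite multiplicity. Theorem 4.1 involves $G$ only near the regular point $\bar\eta$. Write $G$ as its second-order Taylor polynomial at $\bar\eta$ plus a remainder. Multiply the remainder by a smooth radial cutoff of small radius $r$, equal to $1$ near $\bar\eta$. The resulting function $G_1$ has a Lipschitz Hessian that is everywhere within $O(r)$ of $D^2G(\bar\eta)$. Take $\Psi(v)=G_1^*(-v)$. ∎

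## 5 Threshold effects when $\beta>0$

When $\beta>0$, a trajectory can keep moving while its gradient stays on $\partial\mathcal K$. The Hessian of $G$ jumps there. Arbitrarily small forces can then change the mobility by a fixed amount, and the growth is much faster than in Section 4.

**Theorem 5.1** *Suppose that $\beta>0$, $\dim\mathcal H\ge3$, $A$ is not scalar, and (O) fails. Then there is a coercive $f\in\mathcal F_\ell$, with $\nabla f(0)\in\partial\mathcal K$, for which (DRYAD) has two different local solutions from $0$.*

**Proof.** *Step 1: a trajectory on the threshold.* Choose $g_0\in\partial\mathcal K$ that is not an eigenvector of $A$. Let $X$ be a three-dimensional subspace containing $g_0$ and $A^{-1}g_0$.

Near $g_0$, equation (2.4) defines a smooth function whose positive part is $\rho$. It vanishes on $\partial\mathcal K$, and its gradient at $g_0$ is a positive multiple of $A^{-1}g_0$. By (2.3), there is a positive multiple $\mathbf n$ of $A^{-1}g_0$ such that
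$$\nabla G(g+h)=\beta g+\beta h+\langle\mathbf n,h\rangle_+\,\mathbf n+o(\|h\|)\tag{5.1}$$
as $(g,h)\to(g_0,0)$ with $g\in\partial\mathcal K$. Take an orthonormal basis of $X$ with $e_0=-g_0/\|g_0\|$, such that the component of $\mathbf n$ orthogonal to $e_0$ is $-\sqrt b\,e_1$. Here $b>0$.

The vector $g_0$ is not normal to the ellipsoid $\partial\mathcal K\cap X$. So this ellipsoid carries a smooth curve $g^0(t)$ with $g^0(0)=g_0$ and $\langle\dot g^0(0),g_0\rangle<0$. Near $t=0$, the curve $-\beta\int_0^tg^0$ is a graph
$$\mathbf x(s)=se_0+\psi(s),\qquad\psi(s)\perp e_0,\qquad\psi(0)=\psi'(0)=0.$$
Parametrize $g^0$ by $s$, and write points of $X$ as $\mathbf x(s)+y$ with $y=(y_1,y_2)\perp e_0$. Set
$$F_0=\int_0^s\langle g^0,\mathbf x'\rangle+\langle g^0(s),y\rangle+\tfrac\Lambda2|y|^2 .$$
Then $\nabla F_0(\mathbf x(s))=g^0(s)$, and so $D^2F_0(0)(e_0,e_0)>0$. For large $\Lambda$, the function $F_0$ is strongly convex near $0$. The curve $y=0$ is a trajectory of (2.2) for $F_0$.

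*Step 2: a model amplifier.* Define
$$\mathcal V(\xi)=\beta\xi+b\min(\xi_1,0)\,e_1,\qquad w_1=y_2-py_1,\qquad w_2=y_2-y_1,$$
where $p>1$ is now a constant. With $\chi$ as in Section 4.3, consider
$$\frac{dy}{d\theta}=-\frac M{\beta\|g_0\|}\sum_{l=1}^2\chi(\theta-l+1)\,\mathcal V(w_l\nabla w_l),\qquad0\le\theta\le2.\tag{5.2}$$
During phase $l$, the quantity $w_l$ decays without changing sign, and $y$ moves in a fixed direction. As $M\to\infty$, the solution map $P_M$ over $[0,2]$ converges uniformly on the unit circle to a continuous, positively homogeneous map $P_\infty$. Its range lies in the line $w_2=0$.

Start from $(1,1)$. In the first phase $\xi_1>0$, and $y_1+py_2$ is conserved. In the second phase $\xi_1<0$, and $y_1+my_2$ is conserved, where $m=1+b/\beta>1$. Hence
$$P_\infty(1,1)=\frac{1+p}{1+p^2}\cdot\frac{1+mp}{1+m}\,(1,1).$$
At $p=1$ this factor equals $1$, and its logarithmic derivative is $\frac m{1+m}-\frac12>0$. Fix $p$ so that the factor exceeds $1$.

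We can then fix $\varkappa>1$, a narrow closed cone $\mathcal C$ around $(1,1)$, and a large $M$, with the following property. For every nonzero $y\in\mathcal C$, we have $P_My\in\operatorname{int}\mathcal C$ and $|P_My|>\varkappa|y|$.

*Step 3: the potential.* Put $R_n=\varkappa^{-n}$ and $K_n=\ell(R_n^{-1/2})^2$. Since (O) fails, $\sum1/K_n<\infty$. By (2.1), $K_n^NR_n\to0$ for every $N$. Set $s_n=\sum_{i\ge n}2/K_i$. With $\theta=K_n(s-s_{n+1})$, define
$$\Phi_n=MK_nR_n^2\sum_{l=1}^2\chi(\theta-l+1)\,H(w_l/R_n).$$
On a fixed small ball, in the linear coordinates of $X$,
$$|\Phi_n|+\|\nabla\Phi_n\|\le CK_n^2R_n,\qquad-CK_n^3R_n\,I\le D^2\Phi_n\le CK_n\,I .$$
So $\Phi_n$ has scale $\sqrt{R_n}$, and $F_0+\Phi_n$ is convex for large $n$. Lemma A.1, applied to $F=F_0+\sum_{n\ge n_0}\Phi_n$, provides $f\in\mathcal F_\ell$. The curve $y=0$ is still a trajectory. As before, it suffices to study the projected equation (4.3).

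*Step 4: a second solution.* Consider slab $n$, as long as $|y|$ is at most a small multiple of $R_n$. There $H$ is quadratic, and $\xi=\nabla_y\Phi_n=O(K_n|y|)$. Moreover $\partial_s\Phi_n=O(K_n^2|y|^2)=O(|y|)$. Thus, as $n\to\infty$,
$$\nabla F=g^0(s)+\xi+o(K_n|y|).$$
The vector $g^0(s)$ is tangent to $\mathbf x$, so it does not contribute to $\dot y$. By (5.1),
$$\dot y=-\mathcal V(\xi)+o(K_n|y|),\qquad\dot s=\beta\|g_0\|+o(1).$$
In the variable $\theta$, this is the Lipschitz equation (5.2) with an error $o(|y|)$. Gronwall's lemma gives $c_*>0$ and $n_*$ with the following property for $n\ge n_*$. A solution entering slab $n$ with $y\in\mathcal C$ and $|y|\le c_*R_n$ leaves it with $y\in\mathcal C$, and $|y|$ has been multiplied by at least $\varkappa$.

For $k>n_*$, start at the entrance of slab $k$ with $y=a(1,1)$, where $0\le a\le c_*R_k$. Let $y^{(n)}$ be the value at the entrance of slab $n$. The field is locally Lipschitz where $s>0$, so
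$$\max_{n_*\le n\le k}|y^{(n)}|/R_n$$
depends continuously on $a$. It vanishes at $a=0$ and exceeds $c_*$ at $a=c_*R_k$. Choose $a$ for which it equals $c_*$.

The preceding property then applies in every one of these slabs. So $|y^{(n)}|/R_n$ is nondecreasing along the trajectory, and $|y^{(n_*)}|=c_*R_{n_*}$. Let $k\to\infty$. An Arzelà–Ascoli limit is a solution from $0$ with $y\not\equiv0$. ∎

Together with Theorem 3.1, this proves part (iii) of Theorem 1.1.

## 6 Conclusion

For elliptic dry friction and slowly growing $\ell$, the regularity of a convex potential needed for existence is given exactly by (C), unless the anisotropy is compact. The decrease of the dual energy is what allows one to go beyond Osgood's condition. For $\beta>0$, anisotropic friction and dimension at least three, the threshold brings the criterion for uniqueness back to (O), while the criterion for existence is unchanged.

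Two cases are not settled here. For $\beta=0$, the necessity of (C) for uniqueness was proved only when $A$ has two multiple spectral points, which requires dimension at least four. Friction potentials that are not elliptic, such as polyhedral norms, were not considered.

## A A gluing lemma

Let $U$ be a bounded convex open subset of a closed subspace $X\subset\mathcal H$. A smooth function $\phi$ on $U$ *has scale $d$*, with constant $C$, if
$$|\phi|+\|\nabla\phi\|\le C\omega(d),\qquad\|D^2\phi\|\le C\ell(1/d)^2 .$$

**Lemma A.1** *Let $x_0\in U$, let $s$ be a continuous linear form on $X$, and let $s_n\downarrow0$. Let $F_0$ be smooth and convex on $U$, with bounded Hessian. For $n\ge1$, let $F_n$ be smooth functions on $U$ such that:*

- *$F_n$ vanishes when $s$ lies outside a compact subinterval of $(s_{n+1},s_n)$;*
- *$F_0+F_n$ is convex;*
- *$F_n$ is a sum of at most two functions whose scales tend to zero, with a constant independent of $n$.*

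*Put $F=F_0+\sum_{n\ge1}F_n$. Then some coercive $f\in\mathcal F_\ell$ equals $F\circ\operatorname{proj}_X$ near $x_0$.*

**Proof.** If $\phi$ has scale $d$, then $\|\nabla\phi(x)-\nabla\phi(x')\|\le2C\omega(\|x-x'\|)$. To see this, use the Hessian bound when $\|x-x'\|\le d$, and the gradient bound otherwise.

The $F_n$ have disjoint supports and their $C^1$ norms tend to zero, so $F$ is $C^1$. At most two of them contribute at any pair of points, so $\nabla F$ has modulus $C\omega$. The Hessian of $F$ is nonnegative where $s\ne0$, and $F=F_0$ where $s=0$. Being $C^1$, the function $F$ is therefore convex along every line.

Regard $F$ as a function on a ball $B(x_0,2r)\subset\mathcal H$ through the projection onto $X$. Let $P=\Lambda\|x-x_0\|^2+F(x_0)-2$, with $\Lambda$ so large that $P>F+1$ for $r\le\|x-x_0\|<2r$. Choose a smooth even convex function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge1$. Define
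$$f=\tfrac12\big(F+P+\vartheta(F-P)\big)\ \text{ in the ball},\qquad f=P\ \text{ outside}.$$
The map $(a,b)\mapsto a+b+\vartheta(a-b)$ is smooth, convex and nondecreasing in each variable. Hence $f$ is convex and coercive, and its gradient has modulus $C\omega$. Finally $f=F$ near $x_0$, where $F-P>1$. ∎

## References

[1] S. Adly, H. Attouch, *Accelerated dynamics with dry friction via time scaling and averaging of doubly nonlinear evolution equations*, Nonlinear Anal. Hybrid Syst., 50 (2023).

[2] S. Adly, H. Attouch, A. Cabot, *Finite time stabilization of nonlinear oscillators subject to dry friction*, in Nonsmooth Mechanics and Analysis, Adv. Mech. Math., 12, Springer, 2006, pp. 289–304.

[3] S. Adly, H. Attouch, M. H. Le, *A doubly nonlinear evolution system with threshold effects associated with dry friction*, preprint hal-04164463, 2023.

[4] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

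[5] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[6] P. Colli, A. Visintin, *On a class of doubly nonlinear evolution equations*, Comm. Partial Differential Equations, 15 (1990), pp. 737–756.

[7] F. Colombini, E. De Giorgi, S. Spagnolo, *Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps*, Ann. Scuola Norm. Sup. Pisa (4), 6 (1979), pp. 511–559.

[8] O. Devolder, F. Glineur, Y. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., 146 (2014), pp. 37–75.

[9] A. N. Godunov, *Peano's theorem in Banach spaces*, Funct. Anal. Appl., 9 (1975), pp. 53–55.

[10] A. Mielke, R. Rossi, G. Savaré, *Nonsmooth analysis of doubly nonlinear evolution equations*, Calc. Var. Partial Differential Equations, 46 (2013), pp. 253–310.

[11] A. Mielke, F. Theil, *On rate-independent hysteresis models*, NoDEA Nonlinear Differential Equations Appl., 11 (2004), pp. 151–189.

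[12] S. Ohta, *How does the contraction property fail for convex functions on normed spaces?*, arXiv:2311.15152, 2023.

[13] W. F. Osgood, *Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung*, Monatsh. Math. Phys., 9 (1898), pp. 331–345.

[14] S. A. Shkarin, *On Osgood theorem in Banach spaces*, Math. Nachr., 257 (2003), pp. 87–98.
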